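\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\df}{\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Mk}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\algrule}{\par\medskip\hrule\medskip}

\title{\bf On converting the output of one Markov chain sampler\\ into that of another}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The out-of-order block Gibbs sampler has the wrong invariant distribution, but delaying one coordinate turns its output into that of the valid sampler. We determine how much memory is needed to turn the stationary output of one Markov chain into an exact realization of another, using auxiliary randomness. The state spaces are general, and each chain is assumed to have a multi-step transition density bounded away from zero and infinity. The best possible geometric tail rate for the number of past states consulted is the largest modulus of an eigenvalue of the second chain that is not matched, Jordan block for Jordan block, by the first. If the second chain is also strongly aperiodic with a bounded one-step density, then bounded memory suffices exactly when its transition kernels factor through those of the first at a fixed lag. For reversible chains, and for finite ones, this happens exactly when every nonzero eigenvalue is matched. In particular, block Gibbs samplers whose targets have densities bounded away from zero and infinity are classified, up to conversion with bounded memory, by their canonical correlations.
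\end{abstract}

\noindent{\it Key words and phrases.} Block Gibbs sampler, coupling from the past, de-initializing chain, finitary coding, geometric rate of convergence, spectrum.

\section{Introduction}
\label{sec:intro}

Let $\Pi$ be a probability distribution on $\mathsf X\times\mathsf Y\times\mathsf Z$, and consider the block Gibbs sampler that alternates between $(X,Y)$ and $Z$. One iteration draws $X$ from $\Pi_{X|Z}$, then $Y$ from $\Pi_{Y|XZ}$, and then $Z$ from $\Pi_{Z|XY}$. \citet{JH} studied the chain obtained by moving the first draw to the end.

\algrule
\noindent Iteration $n$ of the out-of-order sampler:
\begin{enumerate}
\item Draw $Y^*_n\sim\Pi_{Y|XZ}(\cdot\,|\,X^*_{n-1},Z^*_{n-1})$.
\item Draw $Z^*_n\sim\Pi_{Z|XY}(\cdot\,|\,X^*_{n-1},Y^*_n)$.
\item Draw $X^*_n\sim\Pi_{X|Z}(\cdot\,|\,Z^*_n)$.
\end{enumerate}
\algrule

In general this chain does not preserve $\Pi$. Jin and Hobert proved that it nevertheless has the same geometric convergence rate as the valid sampler. Their proof rests on identities of the form
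\begin{equation}\label{eq:factor}
Q^{n+c}=LK^nM\qquad\text{for all } n\ge0,
\end{equation}
where $K$ and $Q$ are the Markov transition kernels (Mtks) being compared, $L$ and $M$ are Markov kernels between the two state spaces, and $c$ is a fixed lag. They also observed that the invalid output is a shifted version of the valid one. Thus the mistake can be repaired while the sampler runs: remember one past state, and report $(X^*_{n-1},Y^*_n,Z^*_n)$.

This raises a general question. Suppose that we have the output of one sampler and want the output of another. When can it be produced from a few recent states, and how far back must we look otherwise? We show that, for a large class of chains, the answer is determined by the two spectra. The samplers need not have any conditional distribution in common.

Let $\Phi=\{\Phi_n\}_{n\in\mathbb Z}$ be a stationary chain on $E$ with Mtk $K$ and invariant distribution $\mu$. Let $Q$ be a Mtk on $F$ with invariant distribution $\nu$. Let $\{U_n\}_{n\in\mathbb Z}$ be iid uniform variables independent of $\Phi$, and put $W_n=(\Phi_n,U_n)$. A \emph{converter} from $K$ to $Q$ is a measurable rule $\varphi$ such that
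\[
\Psi_n=\varphi(W_n,W_{n-1},\dots),\qquad n\in\mathbb Z,
\]
is exactly a stationary chain with Mtk $Q$, together with a \emph{look-back} $T$. The look-back is a random nonnegative integer such that, for each $k$, the event $\{T=k\}$ and the value of $\Psi_0$ on that event are measurable functions of $(W_{-k},\dots,W_0)$, up to null sets. The converter is \emph{bounded} if $T$ is bounded. The repair above has $T=1$. Define the \emph{conversion rate}
\[
\rho(Q|K)=\inf\big\{r>0:\ \text{some converter from $K$ to $Q$ has } \Pr(T>k)=O(r^k)\big\}.
\]

We call $K$ \emph{uniformly mixing} if there are $m\ge1$ and $0<a\le b<\infty$ such that
\begin{equation}\label{eq:um}
a\mu(\cdot)\le K^m(x,\cdot)\le b\mu(\cdot)\qquad\text{for all }x\in E.
\end{equation}
Every irreducible aperiodic finite chain is uniformly mixing. So are the ordinary, block and out-of-order Gibbs samplers when $\Pi$ has a density bounded away from zero and infinity with respect to a product probability measure.

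Our first result, Theorem~\ref{thm:rate}, says that if $K$ and $Q$ are uniformly mixing, then $\rho(Q|K)$ is the largest modulus of an eigenvalue of $Q$ that $K$ fails to match, with Jordan blocks taken into account. Reversibility is not assumed. If the input is iid, then only the eigenvalue $1$ is matched, and $\rho(Q|K)$ is the usual geometric convergence rate of $Q$. An input chain improves on this rate only by reproducing the leading eigenvalues of $Q$ exactly. Approximating them, however closely, leaves the rate unchanged.

Our second result, Theorem~\ref{thm:bounded}, assumes in addition that $Q$ is strongly aperiodic and has a bounded one-step density. It says that a bounded converter exists if and only if \eqref{eq:factor} holds. So this identity, which involves only two time points, can always be realized by a local transformation of the whole path. If both chains are reversible, or if $F$ is finite, the condition is simply that every nonzero eigenvalue of $Q$ be matched.

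Several lines of earlier work are relevant. Transferring convergence rates between related chains is the subject of \citet{LWK}, \citet{RR} and \citet{DKS}, and recently, for Wasserstein distance, of \citet{Has}. These papers start from a probabilistic relation between two chains and deduce spectral or convergence information. Our constructions go in the opposite direction. \citet{CLM} and \citet{MH} transfer the existence of a spectral gap between different Gibbs samplers, without relating their paths.

In ergodic theory, a converter is a one-sided finitary factor of $(\Phi,U)$. Finitary codes between finite Markov chains go back to \citet{AdJR} and \citet{KS}. Codes with exponential tails are constructed by \citet{HHPR} and \citet{AS}, and by coupling from the past \citep{PW}. We know of no earlier determination of the best exponent. For iid input, bounded converters are block factors; see \citet{AGK} and \citet{HL}. For matrices, repeatedly replacing a product $RS$ by $SR$ gives the strong shift equivalence of \citet{Wil}. \citet{BKR} showed that two positive matrices are so related over $\mathbb R_+$ when they are joined by a path of positive matrices with constant nonzero Jordan form. Conversion asks for less than strong shift equivalence, and our proofs do not use that theory.

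The results concern memory, and make no claim about computing cost: our converters use eigenfunctions and exact conditional draws. Uniform mixing excludes many samplers on unbounded spaces, but some such assumption is needed. Remark~\ref{rem:gauss} shows that the formula for $\rho(Q|K)$ can fail when $Q$ comes from a Gaussian Gibbs sampler.

\section{Main Results}
\label{sec:main}

We first fix some conventions. All state spaces are standard Borel. Hence conditional distributions exist, and any draw can be made as a measurable function of a uniform variable. We split each $U_n$ into several independent uniforms, and use different ones for different purposes. Kernels act on functions to their right and on measures to their left. A probability measure also denotes the kernel that ignores its starting point.

Suppose that $K$ satisfies \eqref{eq:um}. For $n\ge m$, let $k_n(x,\cdot)$ be the density of $K^n(x,\cdot)$ with respect to $\mu$. Since $K^n-\mu=(K^{n-m}-\mu)K^m$, Doeblin's bound shows that versions can be chosen with $\sup|k_n-1|\to0$ geometrically. The operator $K^m$ is Hilbert--Schmidt on $L^2(\mu)$. The nonzero spectrum of $K$ therefore consists of eigenvalues of finite algebraic multiplicity. They are poles of the resolvent and can accumulate only at zero. The eigenvalue $1$ is simple, and all others have modulus less than one. Generalized eigenfunctions for nonzero eigenvalues lie in the range of $K^m$, so they are bounded, and the same is true for the adjoint. We write $q_n$ for the corresponding densities of $Q$, and we use a common $m$ for both chains.

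Call $\lambda\ne0$ \emph{matched} if, for every $j\ge1$, the operator $K$ has at least as many Jordan blocks of size at least $j$ at $\lambda$ as $Q$ has. For reversible chains this just compares multiplicities. Let $\lambda_*(Q|K)$ be the largest modulus of an unmatched nonzero eigenvalue of $Q$, or zero if there is none.

\begin{theorem}\label{thm:rate}
If $K$ and $Q$ are uniformly mixing, then $\rho(Q|K)=\lambda_*(Q|K)$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Suppose that a converter has $\Pr(T>k)=O(r^k)$ with $r<1$. We show that every eigenvalue $\lambda$ of $Q$ with $|\lambda|>r$ is matched. For $h\in L^2(\mu)$ and bounded $f$ on $F$, define $Lh$ and $D_kf$ by
\[
Lh(\Psi_0)=\Ex[h(\Phi_0)\,|\,\Psi_0],\qquad
D_kf(\Phi_{-k-m})=\Ex\big[f(\Psi_0)1_{\{T=k\}}\,\big|\,\Phi_{-k-m}\big].
\]
The function $D_kf$ is $K^m$ applied to a function whose $L^1(\mu)$ norm is at most $\norm f_\infty\Pr(T=k)$. Hence $\norm{D_kf}_\infty\le b\norm f_\infty\Pr(T=k)$.

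Now split $\Ex[f(\Psi_n)\,|\,\Psi_0]$ according to the look-back $k$ at time $n$. If $k\le n-m$, the corresponding term involves only $W_{n-k},\dots,W_n$. Conditioning first on $(W_i)_{i\le0}$ gives
\begin{equation}\label{eq:split}
Q^nf=\sum_{k=0}^{n-m}LK^{n-m-k}D_kf+e_n,\qquad \norm{e_n}_{L^1(\nu)}\le C r^n\norm f_\infty .
\end{equation}
Let $V$ be the generalized eigenspace of $Q$ at $\lambda$, let $A=Q|_V$, and let $P$ be the spectral projection onto $V$. It has a bounded kernel, so it is continuous on $L^1(\nu)$. Take $f\in V$, apply $P$ to \eqref{eq:split}, multiply by $z^{-n-1}$, and sum over $n\ge0$. For $|z|>1$ we obtain the following identity on $V$:
\[
(z-A)^{-1}=PL(z-K)^{-1}D(z)+H(z),\qquad D(z)=\sum_{k\ge0}z^{-k-m}D_k .
\]
Both $D$ and $H$ are holomorphic on $|z|>r$, so the identity extends meromorphically to that region. Multiply it by $z^n$ and integrate around a small circle centered at $\lambda$. Because $(z^n-K^n)(z-K)^{-1}$ is a polynomial in $z$, the result is
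\[
A^n=PLK^nM\quad(n\ge0),\qquad\text{where } M=\frac1{2\pi i}\oint(z-K)^{-1}D(z)\,\df z .
\]
The range of $M$ lies in the generalized eigenspace $V'$ of $K$ at $\lambda$.

We finish with a standard argument from linear systems theory \citep{Kal}. The span of the spaces $K^nMV$, $n\ge0$, is a $K$-invariant subspace of $V'$. The map $PL$ takes it onto $V$ and intertwines $K$ with $A$. So $A$ is a quotient of a restriction of $K|_{V'}$. For a nilpotent matrix $N$, the number of Jordan blocks of size at least $j$ is $\dim(\ker N\cap\operatorname{im}N^{j-1})$. This number cannot increase under restriction, nor, by transposition, under passage to a quotient. Therefore $\lambda$ is matched.
\end{proof}

For the upper bound, we first generate the output at well-separated times. Let $c\ge m$. Let $M$ be a Markov kernel from $E$ to $F$ with $\nu$-density $\alpha(x,y)$, and let $L$ be a Markov kernel from $F$ to $E$ with $\mu$-density $\beta(y,x)$. For $g\ge c$, put
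\[
G_g=LK^{g-c}M,\qquad N_g=Q^g-G_g .
\]
We call $(L,M,c)$ a \emph{link} if the following conditions hold. (Identities between kernels need only hold for almost every starting point.)
\begin{enumerate}
\item[(L1)] The functions $\alpha$, $\beta$ and $k_c$ take values in $[0.9,1.1]$.
\item[(L2)] $\mu M=\nu$, $\nu G_g=\nu$, and $G_gG_{g'}=G_{g+g'}$ for all $g,g'\ge c$.
\item[(L3)] $N_g$ has a bounded $\nu$-density $\gamma_g$ such that $\int\gamma_g(y,y')\beta(y',x)\,\nu(\df y')=0$ for all $y$ and $x$.
\end{enumerate}
The input chain will carry the part $G_g$ of the dependence, and the converter must remember the rest. Let $\kappa(x,x')=\int\alpha(x,y)\beta(y,x')\,\nu(\df y)$ be the density of $ML$, and define
\begin{align*}
p(y\,|\,x,x')&=1+\frac{\alpha(x,y)\beta(y,x')-\kappa(x,x')}{k_c(x,x')},\\
p_g(y\,|\,x,x',y_-)&=p(y\,|\,x,x')+\frac{\gamma_g(y_-,y)\beta(y,x')}{k_c(x,x')} .
\end{align*}
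Both integrate to one against $\nu(\df y)$, the second because of (L3). By (L1), $p\ge1-0.4/0.9>1/2$, and hence
\begin{equation}\label{eq:close}
|p_g-p|\le3\norm{\gamma_g}_\infty\,p .
\end{equation}
In particular, $p_g$ is a probability density when $\norm{\gamma_g}_\infty\le1/3$.

\begin{lemma}\label{lem:skeleton}
Fix a link and integers $t_0<t_1<\cdots$ whose gaps $g_i=t_i-t_{i-1}$ satisfy $g_i\ge c$ and $\norm{\gamma_{g_i}}_\infty\le1/3$. Given $\Phi$, draw $\Psi_{t_0}$ from $p(\cdot\,|\,\Phi_{t_0-c},\Phi_{t_0})$, and then successively draw $\Psi_{t_i}$ from $p_{g_i}(\cdot\,|\,\Phi_{t_i-c},\Phi_{t_i},\Psi_{t_{i-1}})$. Then $\{\Psi_{t_i}\}_{i\ge0}$ is distributed as a stationary $Q$-chain observed at the times $t_i$.
\end{lemma}

\begin{proof}
Put $J=K^c-ML$. Given $\Phi_{t_i-c}=x$, $\Psi_{t_{i-1}}=y_-$ and the earlier variables, the law of $(\Psi_{t_i},\Phi_{t_i})$ is
\begin{equation}\label{eq:step}
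\big[M(x,\df y)+N_{g_i}(y_-,\df y)\big]L(y,\df x')+\nu(\df y)J(x,\df x').
\end{equation}
For $i=0$ the $N$ term is absent.

Call a finite signed measure $\xi$ on $E$ \emph{invisible} if $\xi K^nM=0$ for all $n\ge0$. In that case $\xi(E)=0$, and $\xi K$ and $\xi J=\xi K^c$ are also invisible. By (L2), for all $j,n\ge0$,
\begin{equation}\label{eq:invisible}
LK^jJK^nM=G_{j+n+2c}-G_{j+c}G_{n+c}=0,\qquad \mu JK^nM=\nu-\nu G_{n+c}=0 .
\end{equation}
Let $\Lambda_i$ be the law of a stationary $Q$-chain at times $t_0,\dots,t_i$. We claim that the law of $(\Psi_{t_0},\dots,\Psi_{t_i},\Phi_{t_i})$ has the form
\begin{equation}\label{eq:claim}
\Lambda_i(\df y_0,\dots,\df y_i)\,L(y_i,\df x)+\Delta_i(\df y_0,\dots,\df y_i,\df x),
\end{equation}
where integrating any bounded function of $(y_0,\dots,y_i)$ against $\Delta_i$ leaves an invisible measure on $E$.

For $i=0$ this follows from \eqref{eq:step}, $\mu M=\nu$ and \eqref{eq:invisible}. To pass from $i$ to $i+1$, write $g=g_{i+1}$, and apply $K^{g-c}$ followed by \eqref{eq:step}. The first term of \eqref{eq:claim} becomes
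\[
\Lambda_i(\df y_0,\dots,\df y_i)\Big[(G_g+N_g)(y_i,\df y)\,L(y,\df x')+\nu(\df y)\,LK^{g-c}J(y_i,\df x')\Big].
\]
Its first part is the required main term, since $G_g+N_g=Q^g$. Its second part is invisible by \eqref{eq:invisible}. Now consider $\Delta_i$. Its contribution through $M$ vanishes by invisibility. Its contribution through $N_g$ vanishes because that term does not depend on $x$, and invisible measures have total mass zero. Its contribution through $J$ is again invisible. This proves the claim, and integrating out $x$ in \eqref{eq:claim} gives $\Lambda_i$.
\end{proof}

A converter applies the same rule at every time, so the times $t_i$ must be chosen from the noise. No rule with bounded range can keep them both separated and at bounded distances, since that would give a proper coloring of $\mathbb Z$ as a block factor (see Remark~\ref{rem:hyp}). The next lemma confines the failures to a sparse set that is \emph{exactly} iid. The thinning step in its proof is the ruling set algorithm of \citet{AGLP}.

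\begin{lemma}\label{lem:markers}
Let $\ell\ge1$ be an integer, let $\eta\in(0,1)$, and put $d=\ell\lceil\log_2(\ell/\eta)\rceil$. There are translation-invariant rules that produce $B_n\in\{0,1\}$ and a set $\Mk_0\subset\mathbb Z$ from the noise, with the following properties.
\begin{enumerate}
\item[(i)] $B_n$ and the event $\{n\in\Mk_0\}$ depend only on the $U_i$ with $|i-n|\le d+\ell$.
\item[(ii)] The $B_n$ are iid with $\Pr(B_n=1)=\eta$.
\item[(iii)] Distinct points of $\Mk_0$ are more than $\ell$ apart.
\item[(iv)] If $B_n=0$, then $\Mk_0$ has a point within distance $d$ of $n$.
\end{enumerate}
Consequently, a given interval of $k$ integers misses $\Mk_0$ with probability at most $\eta^{k-2d}$.
\end{lemma}

\begin{proof}
Let $h=d/\ell$, and give the integers iid uniform colors $C_n\in\{0,1\}^h$. Given the past, the probability $u_n$ that $C_n\in\{C_{n-1},\dots,C_{n-\ell}\}$ is at most $\ell2^{-h}\le\eta$. Set $B_n=1$ if this event occurs. Otherwise set $B_n=1$ with probability $(\eta-u_n)/(1-u_n)$. The conditional probability of $B_n=1$ given the past is then $\eta$, which proves (ii).

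Let $S_0=\{n:B_n=0\}$. Distinct points of $S_0$ within distance $\ell$ have different colors. For $i=1,\dots,h$, obtain $S_i$ from $S_{i-1}$ by deleting each point whose $i$th bit is $1$ and which is within distance $\ell$ of a point of $S_{i-1}$ whose $i$th bit is $0$. Put $\Mk_0=S_h$. Two points of $S_0$ within distance $\ell$ differ in some bit, and cannot both survive the corresponding round. This gives (iii). Every point of $S_{i-1}$ is within distance $\ell$ of $S_i$, which gives (iv). The definition of $B_n$ and each of the $h$ rounds have range $\ell$, which gives (i). The last assertion follows from (ii) and (iv).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Fix $\lambda_*(Q|K)<r<r_1<1$. We construct a converter with $\Pr(T>k)=O(r_1^k)$.

Let $V$ be the space of real functions in the sum of the generalized eigenspaces of $Q$ with $r\le|\lambda|<1$, and let $P$ be the spectral projection onto $V$. Define $V'$ and $P'$ in the same way for $K$. These spaces are finite dimensional, and consist of bounded functions with mean zero. All eigenvalues of $Q|_V$ are matched, and a Jordan block is a restriction of any larger block with the same eigenvalue. So there is an injective linear map $\iota:V\to V'$ with $K\iota=\iota Q$. (It is real if conjugate choices are made at conjugate eigenvalues.) Let $\iota^-$ be a left inverse, and define
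\[
Mf=\nu f+\iota Q^jPf,\qquad Lh=\mu h+Q^j\iota^-P'h,\qquad c=2j .
\]
These operators preserve constants. Since $Q^j\to0$ on $V$, their densities tend uniformly to one. For large $j\ge m$ they are therefore Markov kernels satisfying (L1). Moreover,
\[
G_g=\nu+Q^gP,\qquad N_g=Q^g(I-\nu-P),
\]
and (L2) follows. A density for $N_g$ is
\[
\gamma_g(y,y')=\big\langle q_m(y,\cdot),\;Q^{g-2m}(I-\nu-P)\,q_m(\cdot,y')\big\rangle_{L^2(\nu)} .
\]
For each $y$, it annihilates the constants and $V$, whose sum contains every $\beta(\cdot,x)$. This is (L3). The spectral radius of $Q(I-\nu-P)$ is less than $r$, so $\norm{\gamma_g}_\infty=O(r^g)$.

Choose $\ell\ge c$ such that $3\norm{\gamma_g}_\infty\le r_1^g$ for all $g\ge\ell$. By \eqref{eq:close}, for such $g$ we can write
\[
p_g=(1-r_1^g)\,p+r_1^g\,\tilde p_g ,
\]
where $\tilde p_g$ is a probability density. Note that $p$ does not involve the previous output. We use this splitting as in the multigamma coupler of \citet{MG}.

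\algrule
\noindent The converter:
\begin{enumerate}
\item Construct $\Mk_0$ by Lemma~\ref{lem:markers} with $\eta=r$. Between consecutive points $s<s'$ of $\Mk_0$, add all points $s+i\ell\le s'-\ell$ with $i\ge1$. The points of the resulting set $\Mk$ are called markers. Their gaps lie in $[\ell,2\ell)$.
\item Independently declare each marker \emph{fresh} with probability $1-r_1^g$, where $g$ is the gap that precedes it.
\item At a fresh marker $t$, draw $\Psi_t$ from $p(\cdot\,|\,\Phi_{t-c},\Phi_t)$. At any other marker, draw it from $\tilde p_g(\cdot\,|\,\Phi_{t-c},\Phi_t,\Psi_{t-g})$.
\item Between consecutive markers, draw the path of a $Q$-chain conditioned on its two endpoints, using noise attached to the left marker.
\end{enumerate}
\algrule

Almost surely there are fresh markers arbitrarily far in the past, so Step 3 is well defined. Condition on the noise used in Step 1. If Step 3 is started at a distant marker by treating that marker as fresh, then the values at the markers have the law in Lemma~\ref{lem:skeleton}. They agree with the actual values from the next fresh marker onward. Letting the starting marker tend to $-\infty$, we see that the actual values are those of a stationary $Q$-chain observed on $\Mk$. After Step 4, $\Psi$ is a stationary $Q$-chain.

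It remains to bound the look-back. Let $-T_1$ be the last fresh marker at or before $0$, and let $-T_2$ be the last point of $\Mk_0$ strictly before $-T_1$. The gaps preceding the markers in $(-i,0]$ add up to at least $i-2\ell$. Hence $\Pr(T_1\ge i\,|\,\Mk_0)\le r_1^{i-2\ell}$. If $T_1=i\le k$ and $T_2>k$, then $\Mk_0$ misses $[-k,-i)$. Therefore
\[
\Pr(T_2>k)\le r_1^{k-2\ell}+\sum_{i=0}^k r_1^{i-2\ell}\,r^{k-i-2d}=O(r_1^k).
\]
The event $\{T_2\le k\}$ says that some point of $\Mk_0\cap[-k,0)$ is followed by a fresh marker at or before $0$. This event, and $\Psi_0$ on it, are determined by the $W_n$ with $-k-d-\ell\le n\le d+4\ell$. Delaying the output by $d+4\ell$ steps does not change its law, and gives a converter with $T=T_2+2d+5\ell$.
\end{proof}

We now turn to bounded converters. The additional assumption on $Q$ is that there are a constant $b$, a measurable function $s\ge0$ and a probability measure $\omega$ such that
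\begin{equation}\label{eq:H}
s(y)\,\omega(\cdot)\le Q(y,\cdot)\le b\,\nu(\cdot)\quad\text{for all }y\in F,\qquad \int s\,\df\omega>0 .
\end{equation}
The minorization here is the usual condition of strong aperiodicity. For an irreducible finite chain, \eqref{eq:H} says only that $Q(y,y)>0$ for some $y$.

\begin{theorem}\label{thm:bounded}
Let $K$ and $Q$ be uniformly mixing, and suppose that $Q$ satisfies \eqref{eq:H}.
\begin{enumerate}
\item[(a)] There is a bounded converter from $K$ to $Q$ if and only if \eqref{eq:factor} holds for some Markov kernels $L$ and $M$ and some integer $c\ge0$.
\item[(b)] If $K$ and $Q$ are both reversible, or if $F$ is finite, then there is a bounded converter if and only if every nonzero eigenvalue of $Q$ is matched.
\item[(c)] Suppose that $K$ and $Q$ are reversible, that every nonzero eigenvalue of $Q$ is matched, and that $a\nu\le Q(y,\cdot)\le b\nu$ for all $y$, with $a>0$. If $K^t$ and $Q^t$ have densities with values in $[3/4,5/4]$, where $t\ge1$, then there is a converter with
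\[
T\le128\,t\,\lceil\log_2(16\,t\,b/a^2)\rceil .
\]
\end{enumerate}
\end{theorem}

The proof uses the operation that produced the out-of-order sampler. If $Q=RS$ for Markov kernels $R$ and $S$, possibly through another space, we call $Q'=SR$ a \emph{reordering} of $Q$. Its invariant distribution is $\nu'=\nu R$. Since $(Q')^{n+1}=SQ^nR$, reordering preserves uniform mixing and the existence of an identity \eqref{eq:factor}. It also preserves the Jordan blocks at each $\lambda\ne0$, because $S$ restricts to an intertwining isomorphism between the generalized eigenspaces. Finally, each of $Q$ and $Q'$ can be converted to the other with $T=1$. Indeed, consider the stationary chain that applies $R$ and $S$ alternately. Given every second state, the remaining states are independent, and the law of each depends only on its two neighbors.

The following reduction uses the splitting technique of \citet{Num}. For finite matrices it is essentially a result of Kim and Roush; see \citet[Appendix B]{BKR}.

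\begin{lemma}\label{lem:positive}
If $Q$ is uniformly mixing and satisfies \eqref{eq:H}, then finitely many reorderings lead from $Q$ to a Mtk that satisfies \eqref{eq:um} with $m=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $s\le1$ and $\omega$ is at most a multiple of $\nu$. So $\int s\,\df\nu>0$, and $\inf Q^ms>0$. Suppose that $\inf Q^js>0$ for some $j\ge1$. Adjoin a point $*$ to $F$, and for $y\in F$ put
\[
R(y,\cdot)=\Big(1-\frac{s(y)}2\Big)\delta_y+\frac{s(y)}2\delta_*,\qquad
S(y,\cdot)=\frac{Q(y,\cdot)-s(y)\omega/2}{1-s(y)/2},\qquad S(*,\cdot)=\omega .
\]
Then $RS=Q$. The rows of $S$ are bounded by a fixed multiple of $\nu$, so those of $Q'=SR$ are bounded by a fixed multiple of $\nu'$. Thus $Q'$ satisfies \eqref{eq:H} with $s'=Ss/2$ and $\omega'=\delta_*$. The function $(Q')^{j-1}s'=SQ^{j-1}s/2$ is at least $Q^js/4$ on $F$, and at least $\frac12(\int s\,\df\omega)^j$ at $*$. So $j$ has been reduced by one. After $m$ repetitions we may assume that $Q(y,\cdot)\ge2\epsilon\omega$ for all $y$, where $0<\epsilon\le1/2$.

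By uniform mixing, $\omega Q^j$ dominates a positive multiple of $\nu$ for some $j$. If $j=0$ we are done. Otherwise put
\[
R=\frac{Q-\epsilon\omega}{1-\epsilon},\qquad S=(1-\epsilon)I+\epsilon\omega .
\]
Again $RS=Q$. Since $Q/2\le R\le2Q$, we have $\nu/2\le\nu'\le2\nu$ and $Q'\le2b\nu$. Also $Q'\ge Q/2$ and $Q'\ge\epsilon\omega'$, where $\omega'=\omega R$. It follows that $\omega'(Q')^{j-1}\ge2^{-j}\omega Q^j$. So $j$ has again been reduced by one, and we repeat until $j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We begin with necessity in (a). Suppose that $T\le w$. Let $L(y,\cdot)$ be the law of $\Phi_0$ given $\Psi_0=y$, and let $M(x,\cdot)$ be the law of $\Psi_0$ given $\Phi_{-w-1}=x$. The Markov property gives $Q^{n+w+1}=LK^nM$ for $\nu$-almost every starting point. Multiplying on the left by $Q^m$ gives an identity \eqref{eq:factor} that holds everywhere.

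Now assume \eqref{eq:factor}. Bounded converters can be composed, so by Lemma~\ref{lem:positive} we may suppose that $Q$ has a density $q$ with $a\le q\le b$. Letting $n\to\infty$ in \eqref{eq:factor} shows that $\mu M=\nu$. Replace $(L,M,c)$ by $(LK^j,MQ^j,c+2j)$. For large $j$ this is a link with $N_g=0$ for all $g$.

The obstacle is that markers chosen by a bounded rule have arbitrarily long gaps. We first show that a $Q$-chain can be produced from another $Q$-chain while ignoring it at an iid set of times. Put $\epsilon=a/2$ and
\[
R=\frac{Q-\epsilon\nu}{1-\epsilon},\qquad S=(1-\epsilon)I+\epsilon\nu,\qquad\text{so that}\quad RS=SR=Q .
\]
Consider the stationary chain that moves from $\Theta_n$ to $\Psi_n$ by $S$, and from $\Psi_n$ to $\Theta_{n+1}$ by $R$. Both $\Theta$ and $\Psi$ are $Q$-chains. Given $\Theta$, the $\Psi_n$ are independent, with laws
\[
H(\df y\,|\,\Theta_n,\Theta_{n+1})=\frac{q(y,\Theta_{n+1})-\epsilon}{(1-\epsilon)\,q(\Theta_n,\Theta_{n+1})}\,S(\Theta_n,\df y)\ \ge\ \eta\,\nu(\df y),\qquad \eta=\frac{a^2}{4b}.
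\]
Write $H=\eta\nu+(1-\eta)\tilde H$. Apply Lemma~\ref{lem:markers} with this $\eta$ and with $\ell=c$, and put $D=d+1$.

\algrule
\noindent The bounded converter:
\begin{enumerate}
\item Construct $\{B_n\}$ and $\Mk_0$. Whenever consecutive points $u<u'$ of $\Mk_0$ have $u'-u>3D$, add the points $u+D$ and $u'-D$. Call the resulting set of markers $\Mk$.
\item At each marker $u$, draw $\Theta_u$ from $p(\cdot\,|\,\Phi_{u-c},\Phi_u)$. Between consecutive markers, complete $\Theta$ by a $Q$-chain conditioned on its endpoints, using noise attached to the left marker.
\item If $B_n=1$, draw $\Psi_n$ from $\nu$. If $B_n=0$, draw it from $\tilde H(\cdot\,|\,\Theta_n,\Theta_{n+1})$.
\end{enumerate}
\algrule

All gaps of $\Mk$ are finite and at least $c$. By Lemma~\ref{lem:skeleton}, conditionally on the noise used in Step 1, $\Theta$ is a stationary $Q$-chain. Hence $\Theta$ is independent of $\{B_n\}$. The $B_n$ are iid with mean $\eta$, so, given $\Theta$, the $\Psi_n$ are independent with laws $H(\cdot\,|\,\Theta_n,\Theta_{n+1})$. Thus $\Psi$ is a stationary $Q$-chain.

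We claim that Step 3 never consults $\Theta$ inside a long gap. Suppose that $B_n=0$, and let $v\le n<v'$ be consecutive markers. If $v'-v>3D$, then both were added in Step 1, and $n$ is at distance at least $D>d$ from $\Mk_0$. This contradicts Lemma~\ref{lem:markers}(iv). So $v'-v\le3D$. The markers within $3D$ of $n$ are determined by $\Mk_0$ within $6D$ of $n$, and $d+\ell\le2D$. Therefore $\Psi_n$ is a function of the $W_i$ with $|i-n|\le8D$. Delaying the output by $8D$ steps gives a converter with
\begin{equation}\label{eq:window}
T\le16D\le32\,c\,\lceil\log_2(4cb/a^2)\rceil .
\end{equation}
This proves (a).

Necessity in (b) follows from Theorem~\ref{thm:rate}. For sufficiency when $F$ is finite, use the link from the proof of Theorem~\ref{thm:rate}, with $r$ smaller than the modulus of every nonzero eigenvalue of $Q$. Then $Q(I-\nu-P)$ is nilpotent, so $N_g=0$ for all $g\ge c$ once $c$ is large. Multiplying on the left by $Q^m$ gives \eqref{eq:factor}, and (a) applies.

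Finally, suppose that both chains are reversible and that every nonzero eigenvalue is matched. Choose $t$ such that $|k_t-1|\le1/4$ and $|q_t-1|\le1/4$. List the eigenvalues of $Q$ other than $0$ and $1$ as $\lambda_i$, with multiplicity. Choose real orthonormal eigenfunctions $\psi_i$ of $Q$ and $\phi_i$ of $K$ for these eigenvalues. Take versions with $\lambda_i^t\phi_i(x)=\langle k_t(x,\cdot)-1,\phi_i\rangle$ for every $x$, and similarly for $\psi_i$. Bessel's inequality gives
\[
\sum_i\lambda_i^{2t}\phi_i(x)^2\le\frac1{16},\qquad\sum_i\lambda_i^{2t}\psi_i(y)^2\le\frac1{16}.
\]
By the Cauchy--Schwarz inequality, the function
\[
\alpha(x,y)=\beta(y,x)=1+\sum_i\lambda_i^{2t}\phi_i(x)\psi_i(y)
\]
is within $1/16$ of one. It defines Markov kernels $M$ and $L$, and the spectral theorem gives $LK^nM=Q^{n+4t}$. This completes (b). Since $K^{4t}-\mu=(K^t-\mu)^4$, we also have $|k_{4t}-1|\le4^{-4}$. So $(L,M,4t)$ is already a link with $N_g=0$, and (c) is \eqref{eq:window} with $c=4t$.
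\end{proof}

We can now return to the samplers of the Introduction. Call $\Pi$ \emph{bounded} if it has a density bounded away from zero and infinity with respect to a product probability measure. The $Z$-coordinate of the block Gibbs sampler is a reversible Markov chain, whose eigenvalues are the squared canonical correlations between $(X,Y)$ and $Z$ \citep{LWK,DKS}. Let $\Sigma(\Pi)$ be the multiset of these eigenvalues, omitting $0$ and $1$.

\begin{corollary}\label{cor:gibbs}
Let $\Pi$ and $\Pi'$ be bounded targets, possibly on different spaces. Let $K$ be the block or out-of-order Gibbs kernel for $\Pi$, and let $Q$ be the block Gibbs kernel for $\Pi'$.
\begin{enumerate}
\item[(a)] If $\Sigma(\Pi')\subset\Sigma(\Pi)$ as multisets, there is a bounded converter from $K$ to $Q$. Otherwise there is none, and $\rho(Q|K)$ is the largest element of the multiset difference $\Sigma(\Pi')\setminus\Sigma(\Pi)$.
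\item[(b)] If the state space of $\Pi$ is finite, there is a bounded converter between any two of the six scan orders of the ordinary Gibbs sampler for $\Pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
All these kernels, and the marginal kernels, satisfy \eqref{eq:um} with $m=1$, and hence \eqref{eq:H}. The block Gibbs kernel factors through $Z$, and exchanging the factors gives the $Z$-marginal kernel. The out-of-order kernel factors through $(X^*_{n-1},Y^*_n)$, and exchanging the factors gives the $(X,Y)$-marginal kernel. That kernel is in turn a reordering of the $Z$-marginal kernel. So (a) follows by applying Theorems~\ref{thm:rate} and~\ref{thm:bounded}(b) to the two $Z$-marginal chains.

For (b), each scan is a product of three self-adjoint projections on $L^2(\Pi)$. Rotating the scan is a reordering, and reversing it gives the adjoint. All six kernels therefore have the same nonzero Jordan blocks, and Theorem~\ref{thm:bounded}(b) applies.
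\end{proof}

We close with three remarks on sharpness.

\begin{remark}\label{rem:gauss}
Uniform mixing of $Q$ cannot be replaced by geometric ergodicity, even if $Q$ is reversible and trace class. Let $Q$ be the standard Gaussian autoregression with coefficient $\lambda\in(0,1)$, which is a marginal chain of the Gibbs sampler for a bivariate normal. Its eigenvalues $\lambda^j$, $j\ge0$, are simple. Let $K$ be the random walk on the circle whose density is the Poisson kernel $1+2\sum_{j\ge1}\lambda^j\cos j(x-x')$. Then $K$ is uniformly mixing and matches every eigenvalue of $Q$.

Nevertheless, no converter has $\Pr(T>k)=O(r^k)$ with $r<\lambda$. Suppose that one did. Equation \eqref{eq:split} uses uniform mixing only for $K$. Apply it to $f(y)=\operatorname{sign}(y)$, integrate against an arbitrary bounded function, form the generating function, and take its residue at $\lambda$. This shows that a nonzero multiple of the function $y\mapsto y$ equals $Lh$ for an eigenfunction $h$ of $K$. But $Lh$ is bounded, a contradiction.
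\end{remark}

\begin{remark}\label{rem:hyp}
The minorization in \eqref{eq:H} cannot be dropped from Theorem~\ref{thm:bounded}. Let $Q$ be simple random walk on a triangle, with eigenvalues $1,-\frac12,-\frac12$. Let $K$ consist of two independent two-state chains that each switch with probability $3/4$. Every eigenvalue is matched. However, on the positive probability event that $\Phi$ stays at a given state throughout a long window, a bounded converter acts on iid noise alone. For any finite-valued measurable $f$ and any $w$,
\[
\Pr\big(f(U_0,\dots,U_w)=f(U_1,\dots,U_{w+1})\big)>0
\]
\citep{AF,HL}. So we would have $\Pr(\Psi_0=\Psi_1)>0$, which $Q$ forbids.

Nor does Theorem~\ref{thm:bounded}(b) extend to all nonreversible chains. On $F=[0,1]\times\{\pm1\}$, with $\nu$ uniform, take $q\big((u,\sigma),(v,\tau)\big)=1+\frac12\sigma\tau1_{\{v<u\}}$. Then $Q-\nu$ is the direct sum of zero and half the Volterra operator. It has no nonzero eigenvalue, but none of its powers vanishes. For iid input, $\rho(Q|K)=0$, while \eqref{eq:factor} fails.
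\end{remark}

\begin{remark}
The factor $t$ in Theorem~\ref{thm:bounded}(c) is necessary. Let $t_K$ and $t_Q$ be the first times at which the two densities lie in $[3/4,5/4]$. For irreducible finite chains, the identity $Q^{n+w+1}=LK^nM$ shows that $T\le w$ forces $t_Q\le t_K+w+1$. Take two-state chains with the same eigenvalue $\lambda\in(0,1)$, and with $\mu=(\frac12,\frac12)$ and $\nu=(\frac15,\frac45)$. Then $\sup|k_n-1|=\lambda^n$ and $\sup|q_n-1|=4\lambda^n$. As $\lambda\uparrow1$ we have $t_Q\sim2t_K$, so $w$ must be at least of order $t=t_Q$. Here we may take $a=1-\lambda$ and $b=5$, and the theorem gives $w=O(t\log t)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Aaronson et al.(1992)]{AGK}
J.~Aaronson, D.~Gilat and M.~Keane. On the structure of 1-dependent Markov chains. \emph{J. Theoret. Probab.} 5, 1992.

\bibitem[Akcoglu et al.(1979)]{AdJR}
M.~A. Akcoglu, A.~del Junco and M.~Rahe. Finitary codes between Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 47, 1979.

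\bibitem[Alon and Feldheim(2014)]{AF}
N.~Alon and O.~N. Feldheim. A note on general sliding window processes. \emph{Electron. Commun. Probab.} 19, 2014.

\bibitem[Angel and Spinka(2021)]{AS}
O.~Angel and Y.~Spinka. Markov chains with exponential return times are finitary. \emph{Ergodic Theory Dynam. Systems} 41, 2021.

\bibitem[Awerbuch et al.(1989)]{AGLP}
B.~Awerbuch, A.~V. Goldberg, M.~Luby and S.~A. Plotkin. Network decomposition and locality in distributed computation. \emph{Proc. 30th IEEE Symposium on Foundations of Computer Science}, 1989.

\bibitem[Boyle et al.(2013)]{BKR}
M.~Boyle, K.~H. Kim and F.~W. Roush. Path methods for strong shift equivalence of positive matrices. \emph{Acta Appl. Math.} 126, 2013.

\bibitem[Chlebicka et al.(2023)]{CLM}
I.~Chlebicka, K.~{\L}atuszy\'nski and B.~Miasojedow. Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109, 2023.

\bibitem[Diaconis et al.(2008)]{DKS}
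P.~Diaconis, K.~Khare and L.~Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statist. Sci.} 23, 2008.

\bibitem[Harvey et al.(2007)]{HHPR}
N.~Harvey, A.~E. Holroyd, Y.~Peres and D.~Romik. Universal finitary codes with exponential tails. \emph{Proc. London Math. Soc.} 94, 2007.

\bibitem[Hasenpflug(2026)]{Has}
M.~Hasenpflug. Wasserstein de-initialization for Markov chains. arXiv:2610.10234, 2026.

\bibitem[Holroyd and Liggett(2016)]{HL}
A.~E. Holroyd and T.~M. Liggett. Finitely dependent coloring. \emph{Forum Math. Pi} 4, 2016.

\bibitem[Jin and Hobert(2021)]{JH}
Z.~Jin and J.~P. Hobert. On the convergence rate of the ``out-of-order'' block Gibbs sampler. arXiv:2110.14611, 2021.

\bibitem[Kalman(1963)]{Kal}
R.~E. Kalman. Mathematical description of linear dynamical systems. \emph{J. SIAM Control Ser. A} 1, 1963.

\bibitem[Keane and Smorodinsky(1979)]{KS}
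M.~Keane and M.~Smorodinsky. Finitary isomorphisms of irreducible Markov shifts. \emph{Israel J. Math.} 34, 1979.

\bibitem[Liu et al.(1994)]{LWK}
J.~S. Liu, W.~H. Wong and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81, 1994.

\bibitem[Mak and Hobert(2026)]{MH}
X.~Mak and J.~P. Hobert. Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745, 2026.

\bibitem[Murdoch and Green(1998)]{MG}
D.~J. Murdoch and P.~J. Green. Exact sampling from a continuous state space. \emph{Scand. J. Statist.} 25, 1998.

\bibitem[Nummelin(1984)]{Num}
E.~Nummelin. \emph{General Irreducible Markov Chains and Non-negative Operators}. Cambridge University Press, 1984.

\bibitem[Propp and Wilson(1996)]{PW}
J.~G. Propp and D.~B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms} 9, 1996.

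\bibitem[Roberts and Rosenthal(2001)]{RR}
G.~O. Roberts and J.~S. Rosenthal. Markov chains and de-initializing processes. \emph{Scand. J. Statist.} 28, 2001.

\bibitem[Williams(1973)]{Wil}
R.~F. Williams. Classification of subshifts of finite type. \emph{Ann. of Math.} 98, 1973; erratum, 99, 1974.

\end{thebibliography}

\end{document}
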